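# How Accurate Must the Discriminator Be? Tight Bounds for Success Visitation Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Success visitation matching (SVM) adds to a sparse outcome reward the clipped log-odds of a discriminator between successful and failed episodes. In deterministic environments, exact maximizers of this reward are known to be optimal when the discriminator is given by exact counts. We determine how much of this guarantee survives learned discriminators and partial optimization. We consider deterministic environments, data from a Markov policy, and updates that reweight episodes monotonically in their SVM return, such as best-of-$N$ and KL-regularized RL.

Suppose that the discriminator has excess log-loss at most $\varepsilon$ per step and that the update at most doubles the probability of each episode. From a fixed initial state, the worst-case drop in success probability is then $\Theta(\min\{1,\sqrt{\varepsilon\log H}\})$, once the horizon $H$ exceeds a multiple of $1/\varepsilon$ that depends on the reward parameters. With random initial states and fixed reward parameters, excess loss $O(1/\log H)$ can make the exact maximizer fail in every episode. For updates of unlimited size, a uniform logit error $\delta$ divides the odds of success from each initial state by at most $H^{2\delta+o(1)}$. This exponent is attained when the clipping level may grow like $\log H$.

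## 1 Introduction

A process reward helps a learner by giving feedback at every step. A learned process reward also makes an error at every step, and over a long episode these errors can far exceed the single unit of reward for completing the task. One might therefore expect the required accuracy to grow polynomially with the horizon.

Tsao, Wagenmaker and Levine [1] obtain a process reward from a classifier that separates state-actions of successful episodes from those of failed ones. Their Theorem 4.1 states that, in a deterministic environment with count-based visitation estimates, every maximizer of this SVM reward maximizes the probability of success. They remark that the result extends to suitable function approximators, but do not quantify the accuracy required. Their proof needs every state from which success is impossible to receive exactly the minimum reward. It also concerns only the highest-return episodes, whereas a regularized or sampling-based learner responds to the ranking of all episodes.

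In this work, we ask when optimizing a learned SVM reward can make a policy worse than the policy that collected the data. For deterministic environments, Markov data policies, and updates that are monotone in the return, we prove the following.

- **The critical accuracy is $1/\log H$.** From a fixed initial state, an update with bounded density ratio loses $O(\sqrt{\varepsilon\log H})$ success probability, where $\varepsilon$ is the excess log-loss per step (Theorem 1). At long enough horizons, an example matches this rate (Theorem 5).
- **Exact maximization does not escape this limit.** With random initial states, excess loss $O(1/\log H)$ can reduce the success probability of the exact maximizer to zero, even though the data cover every policy (Theorem 6).
- **Unlimited optimization has exponent $2\delta$.** A uniform logit error $\delta$ costs at most a factor $H^{2\delta+o(1)}$ in the odds of success (Theorem 4). The exponent is sharp when the clipping level is large enough (Theorem 7).

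The first two examples share one mechanism. The discriminator evaluates every past decision correctly except the latest, whose effect it reverses. If decisions occur at geometrically shrinking intervals, the accumulated reward is a *negative* multiple of the correct current score.

## 2 Related Work

**Reward shaping with discriminators.** Potential-based shaping preserves optimal policies for any potential [2], but discriminator rewards are generally not of this form. Such rewards appear in adversarial inverse RL [3], and Mu et al. [4] train them on successful and failed episodes. The closest result to ours is the theorem of [1]. It allows any dataset, but requires exact counts and exact maximization. We relax these two requirements and show that a condition on the data then becomes necessary.

**Imperfect process rewards.** Li et al. [5] show that general per-step reward errors cause regret linear in the horizon in the worst case. Rohatgi et al. [6] show that action-level sampling from a value function with multiplicative error $1+\delta$ can have total variation error $\Omega(\min\{1,\delta\sqrt H\})$, and avoid this by backtracking. Their example, like ours, places the error on the latest action. We study a different use of the learned values, namely summing their log-odds, and compare against the data policy. Summed log-odds were evaluated empirically by Wang et al. [7], and Cheng et al. [8] report reward hacking under summed process rewards. Russo [9] analyzes conditioning on success and on proxies such as return thresholds.

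**Martingale methods.** Our upper bounds use a crossing argument in the style of Doob, the integral representation of log-loss [10], and Ville's inequality [11]. The error-free case is related to results on running averages of martingales and the convex order [12]. Harmonic weights similar to ours occur in last-iterate bounds for stochastic gradient descent [13].

## 3 Preliminaries

We use the episodic model of [1], with horizon $H$, deterministic transitions, a possibly random initial state $s_1$, and standard Borel state and action spaces. After a success, and only then, the environment enters an absorbing terminal state. Let $Y\in\{0,1\}$ indicate success and let $\mathcal J(\pi)=\mathbb E^\pi[Y]$. We identify a policy with its law on episodes. We write $\sigma(x)=1/(1+e^{-x})$, and $\mathcal F_h$ for the history through $(s_h,a_h)$.

**Data.** Except in Proposition 8, data come from a Markov policy $\mu$, possibly step-dependent, with $0<\mathcal J(\mu)<1$. If states record the whole history, as in language generation, every mixture of policies is Markov. Let $P^+$ and $P^-$ be the laws of its successful and failed episodes, with step-$h$ visitations $w_h^\pm$. Let $\bar P=(P^++P^-)/2$ be the class-balanced law. Set

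$$x_h=\log\frac{w_h^+(s_h,a_h)}{w_h^-(s_h,a_h)}\in[-\infty,\infty],\qquad Q_h=\sigma(x_h).$$

By the Markov property, $\mu(Y=1\mid\mathcal F_h)$ depends only on $(s_h,a_h)$. Balancing the classes multiplies all odds by a constant, so

$$Q_h=\bar P(Y=1\mid\mathcal F_h).\tag{1}$$

**Reward.** A discriminator $\hat f_h(s_h,a_h)=\sigma(\hat x_h)$ gives the score $z_h=\max\{-\beta,\min\{\hat x_h,\beta\}\}$ and the SVM return

$$R=Y+\lambda\sum_{h=1}^H z_h .$$

Throughout, $\lambda>0$ and $\beta\ge2$. The discriminator's *excess loss* in balanced cross-entropy is $\varepsilon_h=\bar{\mathbb E}[\mathrm{kl}(Q_h,\hat f_h)]$, where $\mathrm{kl}$ is the Bernoulli relative entropy. It is *$\delta$-accurate* if $x_h-\delta\le\hat x_h\le x_h+\delta$ almost surely for every $h$. Differentiating in $\hat x$ gives

$$\mathrm{kl}(\sigma(x),\sigma(\hat x))=\int_x^{\hat x}(\sigma(v)-\sigma(x))\,dv.\tag{2}$$

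In particular, $\delta$-accuracy implies $\varepsilon_h\le\delta^2/8$.

**Updates.** A *monotone update* of $\mu$ is a law $\pi$ with density $d\pi/d\mu=\rho(s_1,R)$, where $\rho$ is nondecreasing in $R$ and $\mathbb E^\mu[\rho\mid s_1]=1$. It has *size* $B$ if $\rho\le B$. Since transitions are deterministic, every such law is realized by a policy. Examples are:

- the maximizer of $\mathbb E^\pi[R]-\alpha\,\mathrm{KL}(\pi\|\mu)$, for which $\rho\propto e^{R/\alpha}$;
- best-of-$N$ sampling, which has size $N$;
- the *top-half update*, which keeps the higher-return half of the episodes from each initial state and has size $2$;
- exact maximization in a finite environment, when $\mu$ has full support and ties are broken according to $\mu$.

## 4 Success Visitation Matching with a Learned Discriminator

We first bound how much success probability a monotone update can lose. Section 5 shows that the bounds are tight.

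### 4.1 Discriminator Errors Accumulate Only Logarithmically

The relevant measure of error discounts each step by the number of steps remaining:

$$\mathcal E=\sum_{h=1}^H\frac{\varepsilon_h}{H-h+1}\le(1+\log H)\max_h\varepsilon_h.$$

**Theorem 1.** *In the setting of Section 3, every monotone update $\pi$ of size $B$ satisfies*

$$\mathcal J(\pi)\ge\mathcal J(\mu)-B\big(\sqrt{2\mathcal E}+2e^{-\beta}\big).$$

*If the initial state is fixed, then $\mathcal J(\pi)\ge\mathcal J(\mu)-\frac B2\sqrt{\mathcal E}$. If $\mathcal E=0$, then $\mathcal J(\pi)\ge\mathcal J(\mu)$ for every initial distribution and every monotone update, of any size.*

The proof is in Appendix A. It fixes a return threshold and tracks the average score still required to exceed it. This required rate falls when the current score is above it and rises when the score is below it. Thus an exact discriminator moves the rate across a level only in the direction that the true odds justify. An error made with $n$ steps remaining has only a $1/n$ effect on the rate, which produces the weights in $\mathcal E$. The bound does not depend on $\lambda$.

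The theorem has two consequences, also proved in Appendix A. The first is a version of the guarantee of [1] at positive temperature.

**Corollary 2.** *If $\mathcal E=0$, then for every $\alpha>0$ the KL-regularized optimum for $R$ succeeds at least as often as the KL-regularized optimum for $Y$.*

The second removes the size restriction if the discriminator remains accurate after the new policy's rollouts are added to the data.

**Corollary 3.** *Suppose that states record the history. Let $\pi$ be a monotone update, of any size, of a policy $\pi_{\rm pre}$. Measure the excess loss of the discriminator that defines $\pi$ under $\mu=(\pi_{\rm pre}+\pi)/2$. Then $\mathcal J(\pi)\ge\mathcal J(\pi_{\rm pre})-4(\sqrt{2\mathcal E}+2e^{-\beta})$.*

### 4.2 Unbounded Updates Lose at Most a Power of the Horizon

An update of unlimited size can concentrate on episodes too rare to affect the loss under $\mu$. We therefore assume uniform accuracy.

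**Theorem 4.** *In the setting of Section 3, let the discriminator be $\delta$-accurate and let $\pi$ be any monotone update. For almost every initial state $s$ with $0<\mu(Y=1\mid s)<1$,*

$$\frac{\pi(Y=1\mid s)}{\pi(Y=0\mid s)}\ \ge\ \frac{H^{-2\delta}}{e^{1+4\delta}(3+\log H)}\cdot\frac{\mu(Y=1\mid s)}{\mu(Y=0\mid s)}.$$

The proof is in Appendix B. If a score exceeds the required rate by noticeably more than $2\delta$, a substantial share of successful continuations also pass the threshold. Otherwise the rate falls by at most about $2\delta/n$ per step, and so by about $2\delta\log H$ in total.

## 5 Lower Bounds

We now construct examples that match these bounds. All the environments are finite and deterministic. The remaining calculations are in Appendix C.

### 5.1 Construction Details

In Theorems 5–7, an episode consists of $K$ blocks of lengths $L_1,\dots,L_K$, followed by two final steps. The agent may face a binary choice at the first step of a block, and has one available action at its other steps. At step $H-1$ it chooses $Y$, unless an earlier choice has fixed $Y$. The state at step $H$ is successful exactly when $Y=1$.

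States record the history, so any joint law of the choices defines a Markov policy. We take $\mu(Y=1\mid s_1)=1/2$, so that $\bar P=\mu$. The horizon can be increased by prepending idle steps, on which $x_h=\hat x_h=0$.

The discriminator is exact at the final two steps. If $Z$ is the total score over the blocks, then

$$R=\tfrac12+\lambda Z+g\,(Y-\tfrac12),\qquad g:=1+4\lambda\beta.\tag{3}$$

The first two examples use $L_k=2^{K-k}L$. For any sequence with $y_0=0$, the following sum then telescopes:

$$\sum_{k=1}^K L_k\,(2y_{k-1}-y_k)=-L\,y_K.\tag{4}$$

We will let $y_k$ be the correct score in block $k$. The value $2y_{k-1}-y_k$ is that score with its latest increment reversed.

### 5.2 Nearly Exact Discriminators Can Reverse the Ranking of Episodes

**Theorem 5.** *Let $0<\delta\le1$, $L=\lceil4g/(\lambda\delta)\rceil$ and $H\ge2L$. Let $K$ be the largest odd integer not exceeding $\log_2(H/L)$. There are a deterministic environment with horizon $H$ and a fixed initial state, a Markov policy $\mu$ with $\mathcal J(\mu)=1/2$, and a $\delta$-accurate discriminator for which the top-half update $\pi$ satisfies*

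$$\mathcal J(\pi)\le\frac12-\frac1{40}\min\{\delta\sqrt K,4\}\qquad\text{and}\qquad\mathcal J(\pi)\le e^{\delta-\beta}+e^{-\delta^2K/36}.$$

*In the same environment, best-of-$N$ succeeds with probability at most $2^{-N}+N\mathcal J(\pi)$.*

Here the true log-ratio is a random walk with steps $\pm\delta/2$, and (4) makes the return decrease in its endpoint.

For $\varepsilon\le1/8$, take $\delta=\sqrt{8\varepsilon}$ and $H\ge L^2$, so that $K\ge\frac16\log_2H$. Theorems 1 and 5 then show that, for a fixed initial state and excess loss at most $\varepsilon$ per step, the worst-case loss of a size-2 update is

$$\Theta\big(\min\{1,\sqrt{\varepsilon\log H}\}\big),$$

with absolute constants. The required horizon is $L^2=O((\beta+1/\lambda)^2/\varepsilon)$.

The second bound shows that, for large $\beta$ and any fixed $\delta>0$, almost all failures can outrank almost all successes. This takes a horizon exponential in $1/\delta^2$, and Theorem 1 shows that such a horizon is necessary.

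### 5.3 Vanishing Loss Can Make the Exact Maximizer Fail

**Theorem 6.** *Let $L=3+\lceil1/(2\lambda\beta)\rceil$, $H\ge2L$ and $K=\lfloor\log_2(H/L)\rfloor$. There are a deterministic environment with horizon $H$ and $K$ initial states, a Markov policy $\mu$, and a discriminator such that:*

1. *$\max_\pi\mathcal J(\pi)=1$, $\mathcal J(\mu)=1/2$, and every policy satisfies $d\pi/d\mu\le2$;*
2. *$\varepsilon_h\le(\beta+1)/K$ for every $h$;*
3. *every policy that maximizes the SVM return has success probability $0$.*

Each initial state has a single decision, and different initial states place it in different blocks. At any given step, the discriminator is therefore wrong on at most a $1/K$ fraction of the data. It follows that no positive, horizon-independent bound on the per-step loss can extend the theorem of [1] to function approximation, even with full coverage.

### 5.4 The Exponent $2\delta$ Cannot Be Improved

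**Theorem 7.** *Let $\delta,\alpha>0$, $\ell\ge2\delta$ and $\beta\ge\ell+\delta$. There is a deterministic environment with a fixed initial state and horizon*

$$H\le C_{\lambda,\delta}\,(1+\alpha)\,\beta^3e^{\ell/(2\delta)},$$

*together with a Markov policy with success odds $1$ and a $\delta$-accurate discriminator, in which some monotone update has success odds at most $e^{-\ell}$. The KL-regularized optimum at temperature $\alpha$ has success odds at most $2e^{g/\alpha-\ell}$.*

Take $\beta=\ell+\delta$ and $\alpha=g$, pad the horizon to the stated bound, and let $\ell\to\infty$. Both odds are then at most $H^{-2\delta+o(1)}$, matching Theorem 4.

### 5.5 Understanding the Assumptions

**Can a bounded update be guaranteed a fixed gain?** It cannot, even with an exact discriminator. Take a single block whose two choices have log-ratios $\pm\gamma$, for small $\gamma>0$. If the block is long enough, the top half by SVM return succeeds with probability $\sigma(\gamma)$, which is arbitrarily close to $1/2$. The top half by outcome always succeeds. This is why Theorem 1 compares against $\mathcal J(\mu)$.

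**Can the data be an arbitrary replay buffer?** A mixture of policies need not satisfy (1) when different histories reach the same state. In that case, even the exact counts of [1] can reverse the ranking at a polynomial horizon.

**Proposition 8.** *For every integer $m\ge2$, there are a deterministic environment with a fixed initial state and horizon $2\lceil4m^2g/\lambda\rceil+2$, and a dataset with success rate $1/2$, such that the top half of the dataset by count-based SVM return has success rate at most $3/(m+1)$.*

This is consistent with [1], whose theorem concerns only the maximum of the return.

## 6 Conclusion

For deterministic environments and Markov data, the discriminator loss that bounded monotone updates can tolerate decreases only as $1/\log H$, and this dependence is unavoidable. Under uniform logit error $\delta$, the worst case over all monotone updates and clipping levels has horizon exponent exactly $2\delta$.

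Our guarantees concern a single update and compare it with the data policy. They do not analyze the training dynamics of an actor-critic method. Our examples limit what can be deduced from a discriminator's accuracy, but do not show that trained networks make these particular errors. Whether they do is a natural empirical question.

## References

[1] R. Tsao, A. Wagenmaker, S. Levine. Learning process rewards via success visitation matching for efficient RL. arXiv:2606.23640, 2026.

[2] A. Ng, D. Harada, S. Russell. Policy invariance under reward transformations. ICML, 1999.

[3] J. Fu, K. Luo, S. Levine. Learning robust rewards with adversarial inverse reinforcement learning. ICLR, 2018.

[4] T. Mu, M. Liu, H. Su. DrS: Learning reusable dense rewards for multi-stage tasks. ICLR, 2024.

[5] Y. Li, Y. Wang, M. Ruan, H. Shi, C. Chen, L. Song. The price of imperfect process rewards: Bias floors and finite-budget reversals. arXiv:2612.01277, 2026.

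[6] D. Rohatgi, A. Shetty, D. Saless, Y. Li, A. Moitra, A. Risteski, D. Foster. Taming imperfect process verifiers: A sampling perspective on backtracking. arXiv:2510.03149, 2025.

[7] Z. Wang et al. Multi-step problem solving through a verifier: An empirical analysis on model-induced process supervision. arXiv:2402.02658, 2024.

[8] J. Cheng et al. Stop summation: Min-form credit assignment is all process reward model needs for reasoning. NeurIPS, 2025.

[9] D. Russo. Success conditioning as policy improvement: The optimization problem solved by imitating success. arXiv:2601.18175, 2026.

[10] M. Schervish. A general method for comparing probability assessors. Annals of Statistics 17(4), 1989.

[11] J. Ville. *Étude critique de la notion de collectif.* Gauthier-Villars, 1939.

[12] F. Hirsch, C. Profeta, B. Roynette, M. Yor. *Peacocks and Associated Martingales, with Explicit Constructions.* Springer, 2011.

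[13] O. Shamir, T. Zhang. Stochastic gradient descent for non-smooth optimization. ICML, 2013.

## Appendix A: Proof of Theorem 1

A subscript $s$ denotes conditioning on $s_1=s$. Let $J_s=\mu_s(Y=1)$ and $q_s=\bar P_s(Y=1)$. Let $\mathcal E_s$ be $\mathcal E$ computed under $\bar P_s$, so that $\bar{\mathbb E}[\mathcal E_{s_1}]=\mathcal E$. If $J_s\in\{0,1\}$, an update cannot change the success probability from $s$, so we ignore such states.

**The required rate.** Set $\kappa=1/(2\lambda\beta)$ and $z_{H+1}=\beta(2Y-1)$. Then

$$R=\tfrac12+\lambda\Big(\sum_{h\le H}z_h+\kappa z_{H+1}\Big).$$

Fix $T$ and let $U=\{R>T\}$. For $1\le h\le H+1$, define

$$n_h=H-h+1+\kappa,\qquad u_h=\frac1{n_h}\Big(\frac{T-1/2}{\lambda}-\sum_{k<h}z_k\Big).$$

For each $h$, the event $U$ occurs exactly when the average of $z_h,\dots,z_{H+1}$, with weight $\kappa$ on the last term, exceeds $u_h$. The rate $u_1$ is constant, $u_{h+1}$ is $\mathcal F_h$-measurable, and for $h\le H$,

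$$u_h-u_{h+1}=\frac{z_h-u_{h+1}}{n_h}=\frac{z_h-u_h}{n_{h+1}}.\tag{5}$$

**Lemma 9.** *Let $c=q_s(1-q_s)\big(P_s^-(U)-P_s^+(U)\big)$ and*

$$\Phi(v)=c+(\sigma(v)-q_s)\big(\bar P_s(U)-\mathbf 1\{u_1<v\}\big).$$

*Then $\int_{-\beta}^{\beta}\Phi(v)_+\,dv\le\mathcal E_s$.*

*Proof.* Fix $|v|<\beta$ and let $I_h=\mathbf 1\{u_h<v\}$. Since $c=\bar{\mathbb E}_s[(q_s-Y)\mathbf 1_U]$, we have

$$\Phi(v)=\bar{\mathbb E}_s[(\sigma(v)-Y)(\mathbf 1_U-I_1)].$$

If $Y=1$, then $\mathbf 1_U=\mathbf 1\{u_{H+1}<\beta\}\ge I_{H+1}$. If $Y=0$, then $\mathbf 1_U=\mathbf 1\{u_{H+1}<-\beta\}\le I_{H+1}$. In both cases $(\sigma(v)-Y)(\mathbf 1_U-I_{H+1})\le0$. Telescoping $I_{H+1}-I_1$ and applying (1) gives

$$\Phi(v)_+\le\sum_{h=1}^H\bar{\mathbb E}_s\Big[\big((\sigma(v)-Q_h)(I_{h+1}-I_h)\big)_+\Big].\tag{6}$$

We integrate the $h$-th term over $v\in(-\beta,\beta)$ along a fixed episode.

Suppose that $z_h>u_h$. By (5), $u_{h+1}<u_h<z_h$, and $[u_{h+1},u_h]$ is the leftmost $1/n_h$ fraction of $[u_{h+1},z_h]$. Also $I_{h+1}-I_h=\mathbf 1\{u_{h+1}<v\le u_h\}$. The function $G(v)=(\sigma(v)-Q_h)_+\mathbf 1\{v>-\beta\}$ is nonnegative and nondecreasing, so the integral is

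$$\int_{u_{h+1}}^{u_h}G\le\frac1{n_h}\int_{-\infty}^{z_h}G\le\frac1{n_h}\int_{-\infty}^{\hat x_h}(\sigma(v)-Q_h)_+\,dv\le\frac{\mathrm{kl}(Q_h,\hat f_h)}{n_h}.$$

For the middle inequality, either $z_h=-\beta$ and its left side is zero, or $z_h\le\hat x_h$. The last inequality follows from (2).

If $z_h<u_h$, the same bound follows by reflection, using the nonincreasing function $(Q_h-\sigma(v))_+\mathbf 1\{v<\beta\}$. If $z_h=u_h$, the term vanishes. Integrating (6) and using $n_h\ge H-h+1$ proves the lemma. ∎

**From thresholds to updates.** Define

$$D_s=\sup_T\big[P_s^-(R>T)-P_s^+(R>T)\big]\in[0,1],\qquad c_s=q_s(1-q_s)D_s\le\tfrac14.$$

Each level set $\{\rho(s,R)>t\}$ has the form $\{R>T\}$ or is a monotone limit of such sets. Integrating over $t\in[0,B]$ gives

$$J_s-\pi_s(Y=1)=J_s(1-J_s)\big(\mathbb E_s^-\rho-\mathbb E_s^+\rho\big)\le B\,J_s(1-J_s)D_s.\tag{7}$$

In Lemma 9 we have $\Phi(v)\ge c-|\sigma(v)-q_s|$. Substitute $p=\sigma(v)$, use $\sigma'\le1/4$, and take the supremum over $T$. This gives

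$$\mathcal E_s\ge4\int_{\sigma(-\beta)}^{\sigma(\beta)}\big(c_s-|p-q_s|\big)_+\,dp.\tag{8}$$

Since $\beta\ge2$, the range of integration contains $[1/4,3/4]$.

**Case 1: fixed initial state.** Here $q_s=1/2$, so (8) gives $\mathcal E\ge4c_s^2=D_s^2/4$. By (7), the loss is at most $BD_s/4\le B\sqrt{\mathcal E}/2$.

**Case 2: random initial state.** Suppose that $q_s\in[\sigma(-\beta),\sigma(\beta)]$. The interval of length $c_s$ that starts at $q_s$ and extends in the direction of $1/2$ lies in the range of integration, so $\mathcal E_s\ge2c_s^2$. For any other $q_s$, we have $c_s\le q_s(1-q_s)\le e^{-\beta}$. Jensen's inequality gives

$$\bar{\mathbb E}[c_{s_1}]\le\sqrt{\mathcal E/2}+e^{-\beta}.$$

To change measure, let $J=\mathcal J(\mu)$, $r_+=J_s/J$ and $r_-=(1-J_s)/(1-J)$. Then $\bar P(ds)=\frac12(r_++r_-)\mu(ds)$ and $q_s=r_+/(r_++r_-)$. Therefore

$$J_s(1-J_s)\,\mu(ds)=2\big[(1-J)J_s+J(1-J_s)\big]\,q_s(1-q_s)\,\bar P(ds).$$

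The bracket is at most $1$. Integrating (7) bounds the loss by $2B\,\bar{\mathbb E}[c_{s_1}]$, as required.

**Case 3: $\mathcal E=0$.** For almost every $s$, Lemma 9 gives $\Phi\le0$ almost everywhere on $(-\beta,\beta)$. If $|u_1|<\beta$, the one-sided limits of $\Phi$ at $u_1$ are

$$c+(\sigma(u_1)-q_s)\bar P_s(U)\qquad\text{and}\qquad c-(\sigma(u_1)-q_s)\bar P_s(U^c).$$

One of them is at least $c$, so $c\le0$. If $|u_1|>\beta$, then $U$ is empty or certain, and $c=0$. The two remaining thresholds follow by right-continuity in $T$. Hence $D_s=0$, and integration over level sets gives $\mathbb E_s^+\rho\ge\mathbb E_s^-\rho$ for every nonnegative nondecreasing $\rho$, bounded or not. The identity in (7) completes the proof. ∎

**Proof of Corollary 2.** Let $S=\sum_{h\le H}z_h$ and $\eta=\lambda/\alpha$. From $s$, the ratio of the success odds of the two optima is $\mathbb E_s^+e^{\eta S}/\mathbb E_s^-e^{\eta S}$. Case 3 holds for every reward weight $\lambda'>0$. Applying it to $e^{\eta(S+Y/\lambda')}$ gives $e^{\eta/\lambda'}\mathbb E_s^+e^{\eta S}\ge\mathbb E_s^-e^{\eta S}$. Now let $\lambda'\to\infty$. ∎

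**Proof of Corollary 3.** Let $\rho=d\pi/d\pi_{\rm pre}$. Then $d\pi/d\mu=2\rho/(1+\rho)$, so $\pi$ is a monotone update of $\mu$ of size $2$. Apply Theorem 1 and use $\mathcal J(\pi)-\mathcal J(\pi_{\rm pre})=2(\mathcal J(\pi)-\mathcal J(\mu))$. ∎

## Appendix B: Proof of Theorem 4

We keep the notation of Appendix A. Set

$$x_0=\sigma^{-1}(q_s),\qquad m=\frac1{2+\log H},\qquad\Gamma=(2\delta+m)(2+\log H).$$

We will show that, for every threshold $T$,

$$P_s^-(U)\le\frac{e^\Gamma}{1-e^{-m}}\,P_s^+(U).\tag{9}$$

We may assume $-\beta\le u_1<\beta$, since otherwise $U$ is certain or empty.

By (1), the likelihood ratio of $P_s^+$ to $P_s^-$ on $\mathcal F_h$ is $e^{x_h-x_0}$. Thus $(e^{-x_h})_{h\ge0}$ is a nonnegative supermartingale under $P_s^+$. Ville's inequality states that such a process ever exceeds $e^m$ times its starting value with probability at most $e^{-m}$. So for any stopping time $\tau$, on $\{\tau\le H\}$,

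$$P_s^+\big(x_k\ge x_\tau-m\text{ for all }\tau\le k\le H\ \big|\ \mathcal F_\tau\big)\ge1-e^{-m}.\tag{10}$$

**Case 1: $u_1<x_0-\delta-m$.** On the event in (10) with $\tau=0$, every $\hat x_k$ exceeds $u_1$. Since $\beta>u_1$, every score exceeds $u_1$ as well, including $z_{H+1}=\beta$. Hence $P_s^+(U)\ge1-e^{-m}$, which implies (9).

**Case 2: $u_1\ge x_0-\delta-m$.** Let $\tau$ be the first $h\in\{1,\dots,H\}$ such that

$$\text{(a) } z_h>u_h+2\delta+m\qquad\text{or}\qquad\text{(b) } u_{h+1}<-\beta,$$

and let $\tau=\infty$ if there is none. A failed episode in $U$ has $u_{H+1}<-\beta$, so $P_s^-(U)\le P_s^-(\tau\le H)$.

On $\{\tau\le H\}$, minimality gives $u_\tau\ge-\beta$. Either (a) or (b) then implies $z_\tau>u_\tau$, using (5) for (b). Thus $z_\tau>-\beta$, so $\hat x_\tau\ge z_\tau$ and

$$x_\tau\ge z_\tau-\delta>u_\tau-\delta.\tag{11}$$

For $h<\tau$, equation (5) gives $u_h-u_{h+1}\le(2\delta+m)/(H-h)$. Summing, we obtain $u_\tau\ge u_1-(2\delta+m)(1+\log H)$. With (11) and the case assumption, this yields $x_\tau\ge x_0-\Gamma$. Changing measure at time $\tau$ gives

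$$P_s^-(\tau\le H)\le e^\Gamma P_s^+(\tau\le H).$$

It remains to show that $P_s^+(U\mid\mathcal F_\tau)\ge1-e^{-m}$ on $\{\tau\le H\}$. Under (b), $U$ is certain. Under (a), the event in (10) and inequality (11) give

$$\hat x_k\ge z_\tau-2\delta-m>u_\tau\qquad(\tau\le k\le H).$$

Also $\beta\ge z_\tau>u_\tau$. All remaining scores of a successful episode therefore exceed $u_\tau$, and $U$ occurs. This proves (9).

**Concluding the proof.** The update multiplies the success odds from $s$ by $\mathbb E_s^+\rho/\mathbb E_s^-\rho$. Integrating (9) over the level sets of $\rho$ bounds this ratio below by $e^{-\Gamma}(1-e^{-m})$. Finally, $e^\Gamma=e^{1+4\delta}H^{2\delta}$ and $(1-e^{-m})^{-1}\le1+1/m=3+\log H$. ∎

## Appendix C: Proofs of the Lower Bounds

### C.1 Proof of Theorem 5

Use block lengths $L_k=2^{K-k}L$. These need $L(2^K-1)+2\le H$ steps. Let $\gamma=\delta/2$ and $b=\gamma\lfloor\beta/\gamma\rfloor$, so that $b\ge\beta-\gamma\ge3/2$.

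**The data policy.** Let $X_0=0$. If $|X_{k-1}|<b$, the agent chooses $\xi_k\in\{\pm1\}$ at the start of block $k$, and $X_k=X_{k-1}+\gamma\xi_k$. Otherwise it has no choice, and $X_k=X_{k-1}$. Under $P^\pm$, each sign is independently $+1$ with probability $\sigma(\pm\gamma)$. Since $\sigma(\gamma)/\sigma(-\gamma)=e^\gamma$, the true log-ratio throughout block $k$ is $X_k$.

**The discriminator.** In block $k$, output the logit $2X_{k-1}-X_k$. Its error is $2|X_k-X_{k-1}|\le\delta$. It lies in $[-b,b]$, so it is not clipped. By (4), $Z=-LX_K$.

**The update.** Since $K$ is odd and $b>0$, we have $|X_K|\ge\gamma$. Since $\lambda L\gamma>g$, equation (3) gives $\{R>1/2\}=\{X_K<0\}$. By symmetry this event has probability $1/2$, so $\pi$ is $\mu$ conditioned on it. Thus

$$\mathcal J(\pi)=\mathbb E^\mu\sigma(-|X_K|)=\frac{1-D}2,\qquad D:=\mathbb E^\mu\tanh\frac{|X_K|}2.$$

**Estimating $D$.** Extend the signs beyond the stopping time with the same conditional laws, and let $W=\gamma\sum_{k\le K}\xi_k$. Either $X_K=W$ or $|X_K|=b$. Hence

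$$D\ge\tanh(b/2)\,D_0,\qquad D_0:=\mathbb E\tanh(|W|/2).$$

The two laws of the $K$ signs have densities $e^{\pm W/2}\cosh(\gamma/2)^{-K}$ with respect to uniform signs. Writing $\mathbb E_0$ for expectation under uniform signs,

$$D_0=\frac{\mathbb E_0\sinh(|W|/2)}{\cosh(\gamma/2)^K}=1-\frac{\mathbb E_0e^{-|W|/2}}{\cosh(\gamma/2)^K}.$$

Let $t=\gamma\sqrt K$. We have $\mathbb E_0W^2=t^2$ and $\mathbb E_0W^4\le3t^4$, so Hölder's inequality gives $\mathbb E_0|W|\ge t/\sqrt3$. Also $\gamma^2/9\le\log\cosh(\gamma/2)\le\gamma^2/8$ for $\gamma\le1/2$. Therefore

$$D_0\ge\frac{t}{2\sqrt3}e^{-t^2/8}\qquad\text{and}\qquad D_0\ge1-e^{-t^2/9}.$$

Using the first bound for $t\le2$ and the second for $t\ge2$ gives $D_0\ge\min\{t,2\}/6$. Since $\tanh(b/2)\ge\tanh(3/4)>0.6$, we get $D/2\ge\min\{\delta\sqrt K,4\}/40$. Moreover,

$$\mathcal J(\pi)\le\frac{1-\tanh(b/2)}2+\frac{1-D_0}2\le e^{-b}+e^{-t^2/9}\le e^{\delta-\beta}+e^{-\delta^2K/36}.$$

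**Best-of-$N$.** By symmetry, a sample is a top-half success or a bottom-half failure with probability $\mathcal J(\pi)$. If no sample is of either kind, best-of-$N$ succeeds only when all $N$ samples succeed. A union bound gives the last claim. ∎

### C.2 Proof of Theorem 6

Use block lengths $L_k=2^{K-k}L$, and draw the initial state $j$ uniformly from $\{1,\dots,K\}$. From $j$, the only choice occurs at the start of block $j$, and it determines $Y$. Let $\mu$ choose uniformly. This gives item 1.

The discriminator is exact except in block $j$, where it outputs the logit $-\beta(2Y-1)$. At any step it errs on at most one of the $K$ initial states, with loss $\log(1+e^\beta)\le\beta+1$. This gives item 2.

The correct scores are $y_k=0$ for $k<j$ and $y_k=\beta(2Y-1)$ for $k\ge j$. The discriminator's score equals $2y_{k-1}-y_k$ in every block. By (3) and (4),

$$R=\tfrac12+(g-2\lambda\beta L)(Y-\tfrac12).$$

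Our choice of $L$ gives $2\lambda\beta L>g$. Failure therefore has strictly higher return from every initial state, which proves item 3. ∎

### C.3 Proof of Theorem 7

Set

$$t=\frac\ell{2\delta},\quad m=\lceil t\rceil,\quad\gamma=\frac{2\delta}{m+3},\quad K=\lceil t(m+3)\rceil,\quad M=\Big\lceil\frac{2g+\alpha(K+\ell)}{\lambda\gamma}\Big\rceil.$$

Then $\gamma\le\delta/2$ and $\ell\le K\gamma<\ell+\gamma$.

**The horizon.** Let $M_{K+1}=0$, $M_K=M$, and $M_k=\lceil(1+1/m)M_{k+1}\rceil$ for $k<K$. Give block $k$ length $M_k-M_{k+1}$. For $k<K$ we have $M_k+m\le(1+1/m)(M_{k+1}+m)$, and $(K-1)/m\le t+3$. Hence

$$H=M_1+2\le(M+m)e^{t+3}+2.$$

Since $K=O(t^2)$, $1/\gamma=O(t/\delta)$ and $\ell\le\beta$, this is the stated bound on $H$.

**The data policy and discriminator.** Use the walk of Appendix C.1 with step $\gamma$, but stop it at its first $+1$ instead of at a barrier. The true log-ratio in block $k$ is again $X_k$. The discriminator outputs $X_k+\delta$ if all signs so far are $-1$, and $X_k-\delta$ otherwise. These outputs lie in $[-\ell-\delta,\delta]$, so they are not clipped.

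**The ranking.** Let $V$ be the event that all $K$ signs are $-1$. On $V$, the total score from block $k$ onward is

$$M_k(\delta-k\gamma)-\gamma\sum_{j>k}M_j.$$

An episode whose first $+1$ occurs in block $k$ has the same earlier scores, and has total $-M_k(\delta+(k-2)\gamma)$ from block $k$ onward. Geometric decay gives $\sum_{j>k}M_j\le mM_k$. The first total therefore exceeds the second by at least

$$M_k\big(2\delta-(m+2)\gamma\big)=\gamma M_k\ge\gamma M.$$

Since $\lambda\gamma M>g$, the event $V$ is an upper level set of $R$. Conditioning on it is a monotone update with success odds $e^{-K\gamma}\le e^{-\ell}$.

Finally, $P^-(V)=\sigma(\gamma)^K\ge2^{-K}$. By (3), the success odds of the KL-regularized optimum are

$$e^{g/\alpha}\frac{\mathbb E^+e^{\lambda Z/\alpha}}{\mathbb E^-e^{\lambda Z/\alpha}}\le e^{g/\alpha}\,\frac{P^+(V)+e^{-\lambda\gamma M/\alpha}}{P^-(V)}\le e^{g/\alpha}\big(e^{-\ell}+2^Ke^{-K-\ell}\big)\le2e^{g/\alpha-\ell}.$$

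This proves the theorem. ∎

### C.4 Proof of Proposition 8

Use two blocks of length $L=\lceil4m^2g/\lambda\rceil$. At the start of each block, the agent chooses a label in $\{0,\dots,m+1\}$. The state retains this label only until the block ends. The agent then chooses $Y$, and (3) holds as before.

For $i=0,\dots,m$, let $c_i=(2m)!/(m+i)$. The dataset contains $c_i$ successes with labels $(i,i+1)$ and $c_i$ failures with labels $(i+1,i)$.

For $1\le i\le m$, the count-based log-ratio of label $i$ in the first block is

$$\theta_i=\log\frac{c_i}{c_{i-1}}=\log\Big(1-\frac1{m+i}\Big)\in(-1,0).$$

In the second block it is $-\theta_i$. For $1\le i<m$,

$$\theta_{i+1}-\theta_i=-\log\Big(1-\frac1{(m+i)^2}\Big)\ge\frac1{4m^2}.$$

The successes with $1\le i<m$ therefore have $\lambda Z\le-g$, and hence $R<1/2$. The successes with $i=0$ and $i=m$ have $Z=L(\beta-\theta_1)$ and $Z=L(\beta+\theta_m)$, and hence $R>1/2$.

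Each failure has the opposite value of $R-1/2$ to its paired success. Thus exactly half of the dataset has $R>1/2$, and the success rate of that half is

$$\frac{c_0+c_m}{\sum_{i=0}^m c_i}\le\frac{3/(2m)}{(m+1)/(2m)}=\frac3{m+1}.$$

This proves the proposition. ∎
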